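# No Shortcuts for Cut-and-Play: Lower Bounds for Every Choice of Separating Cuts and Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cut-and-Play computes a mixed Nash equilibrium of an integer programming game by solving a relaxed game, cutting off its equilibrium, and repeating. We show that no rule for choosing the separating cuts and the equilibria makes the number of rounds polynomial. Our bounds apply to every run that starts from the linear relaxation and adds, in the original variables, any number of valid inequalities, each violated or tight at an earlier equilibrium. We give a game with $n+3$ integer variables for one player and one binary variable for the other whose shortest run has exactly $2^n+1$ rounds, even when branching on variables is allowed. In contrast, every bounded two-player zero-sum game has a run with at most three rounds. Without branching, we obtain binary games with $2^d\operatorname{poly}(d)$ strategy profiles on which every run has $d^{(1-o(1))d}$ rounds, and binary games with $\operatorname{poly}(n)$ profiles on which every run has $2^{\Omega(n)}$ rounds. Finally, we show that, with value cuts and exact arithmetic, the algorithm may fail to terminate.

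## 1 Introduction

In integer optimization, the difficulty of a cutting-plane method lies in finding good cuts. Good cuts always exist: the inequality that bounds the objective by its optimal value closes the integrality gap at once. Lower bounds on the number of cuts therefore restrict either the family of cuts or the information available to the method.

Carvalho, Dragotto, Lodi, and Sankaranarayanan [2] brought cutting planes to the computation of mixed equilibria. Their Cut-and-Play (CnP) algorithm computes an equilibrium over outer approximations of the players' convex hulls, and it separates each infeasible strategy by a cut. Their convergence theorem gives no bound on the number of rounds, while their experiments on knapsack games average at most about twenty. One may thus hope that strong cuts, combined with a good selection of equilibria, always keep this number small.

We prove that this hope fails for a geometric reason. In our games, the equilibria of the approximations move along a thin corridor between the relaxation and the integer hull, and a separating cut can remove only a short piece of it. The bounds hold even for an algorithm that has unlimited computing power and already knows the answer.

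**Our Contributions.** Throughout, a run starts from the linear relaxation, and its cuts are valid inequalities in the original variables that are violated or tight at an earlier equilibrium (Definition 1).

(i.) We construct a two-player game with $O(n)$ variables and constraints whose shortest run has exactly $2^n+1$ rounds, with or without branching on variables. The second player has two strategies, and three successive best responses find the unique equilibrium (Theorem 1).

(ii.) We prove that, without branching, an opponent can force one round per facet along any succinctly described path of adjacent facets that runs through the relative interior of the relaxation. The hull and the relaxation must have the same dimension (Theorem 2).

(iii.) We determine the worst-case length of the shortest run without branching when one block of $d$ binary variables is imperfectly formulated: it is $d^{(1-o(1))d}$. It can exceed every polynomial in the size of the payoff table. We also separate such runs exponentially from the Sample Generation Method (Corollaries 1 and 2).

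(iv.) We give a game with two binary variables per player on which CnP, with the value cuts of [2] and exact arithmetic, runs forever and converges to an infeasible point (Proposition 2).

**Outline.** Section 2 reviews related work, and Section 3 defines runs. Sections 4 and 5 contain the two constructions. Section 6 derives the corollaries and treats value cuts, and Section 7 concludes.

## 2 Literature Review

Köppe et al. [13] introduced Integer Programming Games (IPGs). To our knowledge, no lower bound on the number of rounds of CnP has been published. The PPAD-hardness of bimatrix games [5] does not give one, because each round already solves a problem of that kind.

**Equilibrium Algorithms.** Savani and von Stengel [15] built games on which every Lemke–Howson path is exponentially long. Zhang and Sandholm [17] proved exponential bounds for the double oracle algorithm, an inner approximation method akin to the Sample Generation Method (SGM) [3]. The one bound of theirs that holds for all choices relies on equilibria with exponentially large support. Hirsch et al. [9] proved oracle lower bounds for fixed points by hiding a long path from the algorithm. We also use a long path, but ours is explicit. Closest in spirit is the bound of Disser and Mosis [7] for the active-set method, which covers all pivot rules. There, each step is local by definition, whereas a round of CnP may select any equilibrium of the approximation.

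**Polyhedral Tools.** Kaibel and Weltge [11] bound the size of formulations through *hiding sets*, i.e., infeasible points whose connecting segments meet the hull. We apply their idea to successive iterates. Our first game combines a Klee–Minty cube [12], whose long parametric paths are classical [14], with a parity constraint in the spirit of Jeroslow [10]. Our second construction uses the simulation of arithmetic gates by games [5, 6].

**Facets of 0/1 Polytopes.** For large $d$, a 0/1 polytope in $\mathbb R^d$ has at most $30(d-2)!$ facets [8]. Bárány and Pór [1] showed that superexponentially many can occur, and Castillo and Ferroni [4] recently reached $(d-O(\log d))!$. We do not improve that count. We need a polytope that also has a compact formulation and an explicit path through its facets. As in [4], we encode a height by $O(\log d)$ binary variables with redundant weights.

## 3 The Problem and Our Assumptions

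### 3.1 Games and Runs

We consider bounded, reciprocally-bilinear IPGs. Player $i$ minimizes $c^i(z^{-i})^\top z^i$, where $c^i$ is an affine function of the opponents' variables. Her feasible set is the nonempty set of integer points of a rational polytope $Q^i$, and $P^i$ is its convex hull. The formulation is *perfect* if $P^i=Q^i$.

An *approximation* replaces each feasible set by a compact convex set $K^i$ with $P^i\subseteq K^i\subseteq Q^i$. Its equilibria are understood to be pure, and one exists by Kakutani's theorem. For $K^i=P^i$, these equilibria are exactly the means of the mixed equilibria of the IPG [2].

An inequality $\pi^\top z^i\le\pi_0$ that is valid for $P^i$ is *anchored* at a point $\bar z^i$ if $\pi^\top\bar z^i\ge\pi_0$.

**Definition 1 (Run).** In round $t=1,2,\dots$, a *run* selects any equilibrium $z_t$, the *incumbent*, of an approximation $(K^i_t)_i$. It stops if $z_t^i\in P^i$ for all $i$. Each $K_t^i$ is the intersection of $Q^i$ with any family of valid inequalities, each anchored at one of $z^i_1,\dots,z^i_{t-1}$.

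A *run with branching* may interleave these intersections with finitely many operations
$$K\mapsto\operatorname{conv}\big((K\cap\{\xi\le\lfloor\bar\xi\rfloor\})\cup(K\cap\{\xi\ge\lfloor\bar\xi\rfloor+1\})\big),$$
where $\xi$ is a variable and $\bar\xi$ is its value at an earlier incumbent.

Algorithm 1 of [2] branches only when an approximation has no equilibrium. Hence, on a bounded IPG, each of its executions from the linear relaxation is a run, whatever separation oracle and complementarity solver it uses. Definition 1 also permits dropping cuts, and adding all separating inequalities at once.

We need only one property of anchored inequalities.

**Lemma 1.** *If the open segment between $\bar z^i$ and $v$ meets $P^i$, then $v$ satisfies every valid inequality anchored at $\bar z^i$.*

*Proof.* Otherwise, the whole open segment would violate the inequality. ∎

### 3.2 Optimization and Zero-Sum Games

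Let $c(z)=(c^i(z^{-i}))_i$. The game is *monotone* if $(c(z)-c(z'))^\top(z-z')\ge0$ for all $z,z'$. Single-player problems and two-player zero-sum games are monotone.

**Proposition 1.** *A bounded monotone IPG with $p$ players has a run with at most $p+1$ rounds.*

*Proof.* Let $z^*$ be an equilibrium over the hulls, and let $e_i(z)=c^i(z^{*-i})^\top(z^i-z^{*i})$. The inequality $e_i\ge0$ is valid for $P^i$. Every incumbent $z$ satisfies
$$\textstyle\sum_i e_i(z)=c(z^*)^\top(z-z^*)\le c(z)^\top(z-z^*)\le0 .$$
Thus, while some of these $p$ inequalities are missing, a missing one is anchored at the incumbent, and we add it. Once all are present, $z^*$ is an equilibrium of the approximation, and we select it. ∎

Without anchoring, these same inequalities would solve every game in two rounds. Some link between cuts and incumbents is therefore necessary for a bound that covers all choices.

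## 4 An Opponent with One Binary Variable

### 4.1 The Game

Fix $n\ge1$, and let $a_k=2^{n-k+2}$ for $k=0,\dots,n$. In the game $G_n$, player 1 chooses integers $x_0,\dots,x_n,w,u$ and solves
$$
\begin{aligned}
\min\quad&2^n(1-2y)\,x_0+\sum_{k=1}^n2^{n-k}x_k+\frac w2\\
\text{s.t.}\quad&-x_k\le x_{k-1}-a_k\le x_k\qquad(k=1,\dots,n),\\
&x_n\le4,\qquad0\le w\le1,\qquad x_0+x_n+w=2u+1.
\end{aligned}
$$
Player 2 minimizes $(1-2w)y$ over $y\in\{0,1\}$.

Player 2 wants to copy $w$. For every $y$, the relaxation of player 1 prefers $w=0$, whereas her integer program prefers $w=1$. As $y$ increases from 0 to 1, her relaxed optimum traverses $2^n$ edges, and the cuts must correct this preference one edge at a time.

**Theorem 1.** *The game $G_n$ has the following properties.*

*(i.) It has a unique mixed equilibrium, which is pure.*

*(ii.) Every run, with or without branching, has at least $2^n+1$ rounds. Some run without branching has exactly that many.*

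*(iii.) Every approximation obtained by adding fewer than $2^n$ valid inequalities to the relaxation, anchored or not, has an infeasible equilibrium.*

Statement (iii.) shows that unanchored cuts do not help if the solver may return any equilibrium.

### 4.2 The Geometry of the Feasible Set

The variable $u$ is an affine function of $(x,w)$, so we omit it from the notation. Player 1's relaxation is $Q=R\times[0,1]$, where
$$R=\{x:\ x_n\le4,\ \delta_k(x)\ge0\text{ for }k=1,\dots,n\},\qquad\delta_k(x)=x_k-|x_{k-1}-a_k|.$$
Let $P$ be her integer hull. Downward induction gives $0\le x_k\le a_k$ on $R$.

Let $\delta=\sum_k\delta_k$, which is concave. For integer $x$, we have $\delta(x)\equiv x_0+x_n\pmod2$. Thus, an integer point $(x,w)\in Q$ is feasible exactly when $\delta(x)+w$ is odd. Consequently, $P$ satisfies
$$\delta(x)+w\ge1.\tag{1}$$
Expanding the absolute values writes (1) as $2^n$ linear inequalities.

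The points of $R$ with $\delta=0$ form the path $\tau(s)$, $s\in[0,a_0]$, where
$$\tau_0(s)=s,\qquad\tau_k(s)=|\tau_{k-1}(s)-a_k|.$$
By induction, for $k\ge1$, $\tau_k(s)$ is the distance from $s$ to the nearest odd multiple of $a_k$. The path is integral at integers and affine between consecutive integers. Hence, $(\tau(s),1)\in P$ for all $s$. Let $\varphi(s)=\sum_{k=1}^n2^{n-k}\tau_k(s)$.

**Lemma 2.** *Every $x\in R$ satisfies $|x_k-\tau_k(x_0)|\le\delta(x)$ for all $k$, and*
$$\textstyle\sum_{k=1}^n2^{n-k}x_k\ge\varphi(x_0)+\delta(x).$$
*The function $\varphi$ is convex, and its slopes have absolute value less than $2^n$.*

*Proof.* Let $e_k=x_k-\tau_k(x_0)$. Then $e_0=0$ and $|e_k-\delta_k|\le|e_{k-1}|$. Therefore, $|e_k|\le\sum_{j\le k}\delta_j$ and $e_k\ge\delta_k-\sum_{j<k}\delta_j$. Sum the latter inequalities with weights $2^{n-k}$. Each $\delta_j$ receives the coefficient $2^{n-j}-\sum_{k>j}2^{n-k}=1$, as claimed.

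It follows that $\varphi(s)$ is the minimum of a fixed linear function over $R\cap\{x_0=s\}$, so $\varphi$ is convex. The slope bound holds because each $\tau_k$ is 1-Lipschitz. ∎

The next lemma shows that the relaxation is exact away from the path.

**Lemma 3.** *If $x\in R$ and $\delta_k(x)\ge1$ for some $k$, then $(x,w)\in P$ for all $w\in[0,1]$.*

*Proof.* First, we show that the polytope $R_k=R\cap\{\delta_k\ge1\}$ has integer vertices. Suppose $x\in R_k$ is not integral, and let $x_l,\dots,x_m$ be a maximal block of consecutive fractional coordinates. Define a direction $e$ by $e_l=1$, by $e_j=\operatorname{sign}(x_{j-1}-a_j)e_{j-1}$ for $l<j\le m$, and by $e_j=0$ elsewhere.

Small moves along $\pm e$ can change only the slacks $\delta_l$ (if $l\ge1$), $\delta_{m+1}$ (if $m<n$), and $4-x_n$ (if $m=n$). These slacks are fractional, so they strictly exceed their integer lower bounds. Thus, $x$ is not a vertex.

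We may now assume that $x$ is integral and $w\in\{0,1\}$. Redefine $k$ as the largest index with $\delta_k(x)\ge1$. For suitable $\theta_1,\dots,\theta_k\in[-1,1]$,
$$x_{k-1}=a_k+\theta_k(x_k-1+w),\qquad x_{j-1}=a_j+\theta_jx_j\quad(j<k).$$
With $x_k,\dots,x_n$ fixed, this recursion is affine in each $\theta_j$ separately. Hence, $x$ is a convex combination of the points obtained for $\theta\in\{-1,1\}^k$. Each of them is an integer point of $R$ with $\delta=1-w$, and is therefore feasible together with $w$. ∎

It follows that distant parts of the path are hidden from each other.

**Lemma 4.** *Let $(x,w),(x',w')\in Q$ satisfy $\delta(x),\delta(x')\le1/2$. If some multiple of 4 lies in $I=\{s:x_0+2\le s\le x'_0-2\}$, then the open segment between the two points meets $P$.*

*Proof.* Let $k$ be the smallest index such that $I$ contains a multiple $b$ of $a_k$. Since $I\subseteq[2,a_0-2]$, we have $k\ge1$. By minimality, $b$ is an odd multiple of $a_k$, and $b\pm a_k\notin I$. As $a_k\ge4$, we obtain
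$$b-2a_k+2\le x_0\le b-2,\qquad b+2\le x'_0\le b+2a_k-2.$$

The function $\tau_{k-1}-a_k$ has absolute value $\tau_k$, which is thus at least 2 at $x_0$ and at $x'_0$. Between these values it vanishes only at $b$, where it changes sign. By Lemma 2, the numbers $x_{k-1}-a_k$ and $x'_{k-1}-a_k$ have opposite signs and absolute values at least $3/2$. In particular, $x_k,x'_k\ge3/2$.

Some point of the open segment therefore has $(k-1)$-th coordinate $a_k$, and there $\delta_k\ge3/2$. Lemma 3 applies. ∎

### 4.3 Counting the Rounds

*Proof of Theorem 1.* Let $\psi_y(s)=2^n(1-2y)s+\varphi(s)$. By Lemma 2, each $\psi_y$ is convex, $\psi_0$ is strictly increasing, and $\psi_1$ is strictly decreasing. On $Q$, player 1's cost is at least
$$\psi_y(x_0)+\delta(x)+w/2,\tag{2}$$
with equality if $x=\tau(x_0)$.

Let $(x,w,y)$ be an equilibrium of any approximation. Player 1 can deviate to $(\tau(x_0),1)\in P$, so
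$$\delta(x)+w/2\le1/2.\tag{3}$$

*Statement (i.) and the upper bound.* Suppose the equilibrium also satisfies (1). Then (3) gives $w=1$ and $\delta(x)=0$. Hence $y=1$, and the deviation to $(\tau(a_0),1)$ forces $x_0=a_0$. The equilibrium is thus
$$z^*=(\tau(a_0),1,1).$$
In particular, $z^*$ is the only equilibrium over the hulls. By (1) and (2), $(\tau(a_0),1)$ is the unique best response in $P$ to $y=1$, which proves (i.).

Every other incumbent violates one of the $2^n$ linear inequalities of (1). Adding one such inequality per round gives a run with at most $2^n+1$ rounds.

*The lower bound.* Let $K_t$ be player 1's set in round $t$. We prove the following claims for $t=1,\dots,2^n$.

- $(A_t)$: The set $K_t$ contains $(\tau(s),0)$ for every integer $s\in[4t-2,a_0]$.
- $(B_t)$: The incumbent of round $t$ has $x_0\le4t-2$ and $y<1$.

Claim $(B_t)$ implies that round $t$ is not the last. Claim $(A_1)$ holds because $K_1=Q$.

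Assume $(A_t)$. Let $\bar s=4t-2$, and let $(x,w,y)$ be the incumbent. By convexity, $K_t$ contains $(\tau(s),0)$ for all real $s\in[\bar s,a_0]$. Suppose $\psi_y$ has a minimizer in this interval. Player 1 can then attain the cost $\min\psi_y$, so (2) forces $w=0$, and hence $y=0$. This is impossible, because the only minimizer of $\psi_0$ is 0.

Thus, $y<1$, and the convex function $\psi_y$ is strictly increasing on $[\bar s,a_0]$. The deviation to $(\tau(\bar s),0)$ gives $\psi_y(x_0)\le\psi_y(\bar s)$, so $x_0\le\bar s$. This proves $(B_t)$.

Next, assume $(B_1),\dots,(B_t)$, and let $v=(\tau(s),0)$ for an integer $s\in[4t+2,a_0]$. By (3) and Lemma 4, the open segment from any of the first $t$ incumbents to $v$ meets $P$. By Lemma 1, $v$ survives all anchored inequalities. It also survives branching on $x$ or $w$, as these coordinates are integral.

It remains to consider branching on $u$. The function $s+\tau_n(s)$ is nondecreasing, and $\tau_n(4t\pm2)=2$. At $v$, we therefore have $2u+1\ge4t+4$. At each of the first $t$ incumbents, Lemma 2 and (3) give
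$$2u+1\le x_0+\tau_n(x_0)+\delta(x)+w\le4t+1.$$
So $v$ lies in the upper branch. This proves $(A_{t+1})$, and hence (ii.).

*Statement (iii.).* Consider the $2^n$ points $(\tau(4j-2),0)$ for $j=1,\dots,2^n$. By Lemmas 1 and 4, a valid inequality cuts off at most one of them. Hence, one of them, say $(\tau(s),0)$, belongs to the approximation.

By Lemma 2, $s$ minimizes $\psi_{\bar y}$ for some $\bar y\in(0,1)$. By (2), all best responses to $\bar y$ in the approximation have $w=0$. Restrict player 2 to $[0,\bar y]$, and take an equilibrium of the restricted game. It has $y<\bar y$, since player 2 answers $w=0$ with $y=0$. Her cost is linear, so this point remains an equilibrium when the restriction is lifted. It differs from $z^*$, and it is therefore infeasible. ∎

**Remark 1.** The bound does not come from small violations. Each of the first $2^n$ incumbents has $y<1$, and hence $w\le1/2$. By (3), it violates (1) by at least $1/4$. Nor is the game hard: any integer best response of player 1 has $w=1$, player 2 answers with $y=1$, and the next best response reaches $z^*$.

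## 5 Forcing a Path of Facets

We now show that the phenomenon is not specific to one polytope. Let $Q\subseteq\mathbb R^d$ be a polytope given by integer data, let $X=Q\cap\mathbb Z^d$, and let $P=\operatorname{conv}X$. Assume that $P$ and $Q$ have the same affine hull.

**Definition 2 (Facet Path).** A *facet path* of length $N\ge2$ consists of distinct facets $F_1,\dots,F_N$ of $P$ and rational points $r_0,\dots,r_N\in P$ in the relative interior of $Q$. The facets of $P$ containing $r_j$ must be exactly $F_j$ and $F_{j+1}$, with only $F_1$ for $r_0$ and only $F_N$ for $r_N$. The path is *encoded* by $N$ in binary, a common denominator $D$, and a Boolean circuit mapping $j$ to the binary digits of the positive and negative parts of $Dr_j$.

Let $S_m=\{g\in\{0,1\}^m:\sum_kg_k\le1\}$. This formulation is perfect, and we denote its hull by $\Delta_m$.

**Theorem 2.** *Given $Q$ as above and an encoded facet path of length $N$, one can construct in polynomial time a two-player IPG, with feasible sets $X\times S_m$ and $S_{2d}\times S_m$ for some $m$, on which every run without branching has at least $N+1$ rounds.*

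The game moves a target along the path, just outside $P$. Player 2 pushes player 1 toward the target. The target moves backward whenever player 1 can reach it, so it can advance only where earlier cuts have made it unreachable.

### 5.1 A Corridor Along the Path

A *gate* computes the maximum of zero and an affine function of the inputs and of earlier gates. Let $[\cdot]$ denote truncation to $[0,1]$. We parametrize the path by
$$\rho(j+\theta)=(1-\lambda)r_j+\lambda r_{j+1},\qquad\lambda=[2\theta-1/2],$$
for $j=0,\dots,N-1$ and $\theta\in[0,1]$. We defer the proof of the next lemma to Appendix A.

**Lemma 5.** *One can construct in polynomial time a sequence of gates with input $s\in[0,N]$ such that $\rho(s)$ is an affine function of $s$ and the gates.*

Fix an inequality with integer data for each facet of $P$. Consider these inequalities together with those of $Q$ that are not implicit equations. Let $H\ge1$ bound the absolute values of their coefficients and their slacks on $P$. The integer hull has facet complexity polynomial in the size of $Q$ [16, Chapter 17], so we can take $H$ of polynomial length. Set
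$$o=\frac{r_0+r_N}2,\qquad\eta=\frac1{16DH},\qquad\varepsilon=\frac\eta{4DH},$$
$$\gamma(s)=\rho(s)+\eta(\rho(s)-o),\qquad T(s)=\{x\in\operatorname{aff}P:\|x-\gamma(s)\|_1\le\varepsilon\}.$$

**Lemma 6.** *Each $T(s)$ is contained in $Q\setminus P$. If $s\le j-1/2$ and $s'\ge j+1/2$ for an integer $j$, then the midpoint of any $x\in T(s)$ and $x'\in T(s')$ lies in $P$.*

*Proof.* Every nonzero slack at a point $r_j$ is at least $1/D$. Passing from $\rho(s)$ to $x\in T(s)$ changes each slack by at most $(\eta+\varepsilon)H\le1/(8D)$. Hence, $x\in Q$.

The point $\rho(s)$ lies on a facet of $P$, whose slack at $o$ is at least $1/(2D)$. Its slack at $x$ is thus at most $-\eta/(2D)+\varepsilon H<0$, so $x\notin P$.

For the last claim, $\rho(s)$ puts weight at least $1/2$ on $r_0,\dots,r_{j-1}$, which lie only on facets among $F_1,\dots,F_j$. Likewise, $\rho(s')$ puts weight at least $1/2$ on $r_{j+1},\dots,r_N$, which lie only on facets among $F_{j+1},\dots,F_N$. Every facet of $P$ therefore has slack at least $1/(2D)$ at one of these two points. Its slack at $(x+x')/2$ is at least $1/(4D)-1/(8D)>0$. ∎

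### 5.2 Building the Game

Let $v_1=s$. Using Lemma 5, we build gates
$$v_k=\max\{0,\ell_k(x,v_1,\dots,v_{k-1})\},\qquad k=2,\dots,m,$$
and an affine map $\Gamma$ such that, for $s\in[0,N]$, exact evaluation gives
$$\Gamma(v)=\gamma(s),\qquad v_m=\max\{0,\ N-s-\|\gamma(s)-x\|_1+\varepsilon/2\}.\tag{4}$$
We compose $\Gamma$ with the orthogonal projection onto $\operatorname{aff}P$, so that all its values lie there. We close the loop by defining $\ell_1=N-v_m$.

A cut may involve all of player 1's variables, and so it may perturb the gates. We therefore allow an error $\zeta\in(0,\varepsilon/8]$. Call $(x,v)$ *accurate* if
$$\max\{0,\ell_k\}\le v_k\le\max\{\zeta,\ell_k\}\qquad(k=1,\dots,m).$$
Accuracy implies $s=v_1\in[0,N]$. The gates $2,\dots,m$ amplify errors by a factor of polynomial length. We can thus choose $\zeta$ of polynomial length so that, at accurate points, both identities in (4) hold up to $\varepsilon/8$ in the $1$-norm.

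At an accurate point, $\Gamma(v)\in T(s)$. Moreover, the first gate shows that $s$ is within $\varepsilon/4$ of the truncation of
$$s+\|\gamma(s)-x\|_1-\varepsilon/2$$
to $[0,N]$. For $x\in Q$, this has two consequences:
$$s\le N-1/2\ \Longrightarrow\ x\in T(s),\qquad\qquad x=\Gamma(v)\ \Longrightarrow\ s<1/2.\tag{5}$$
Indeed, if the first implication failed, the truncation would be at least $s+\varepsilon/2$. If the second failed, it would be at most $s-3\varepsilon/8$.

Choose $B\ge1$ so that $\sum_kv_k\le B/2$ whenever $x\in Q$ and $0\le v_k\le\max\{1,\ell_k\}$ for all $k$. These conditions give $v_1\le N$ and then bound the other gates in order, so $B$ has polynomial length. Let $W\ge1$ bound the $\infty$-norm diameter of $Q$, and set $\kappa=\zeta/(4mBW)$.

Player 1 chooses $(x,g)\in X\times S_m$, and player 2 chooses $(q,h)\in S_{2d}\times S_m$. Write $v=Bg$ and $p_a=q_a-q_{d+a}$ for $a=1,\dots,d$. The players *maximize*
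$$
\begin{aligned}
\textbf{Player 1:}\quad&\kappa\,p^\top x+\sum_{k=1}^mg_k\Big(h_k-\frac1{2m}\Big),\\
\textbf{Player 2:}\quad&p^\top(\Gamma(v)-x)+\sum_{k=1}^mh_k\big(\ell_k(x,v)-v_k\big).
\end{aligned}
$$

*Proof of Theorem 2.* Valid inequalities do not change player 2's relaxation. Consider an equilibrium of an approximation in which player 1 has the set $K$, where $P\times\Delta_m\subseteq K\subseteq Q\times\Delta_m$.

First, we show that $(x,v)$ is accurate. Player 1 can move to any $g'\in\Delta_m$ by also moving $x$ into $P$, which loses at most $\kappa W$. Thus, no change of $g$ improves her second term by more than $\kappa W$.

If $\ell_k<v_k$, then $h_k=0$, and setting $g_k=0$ gains $g_k/(2m)$. Hence, $v_k\le2mB\kappa W\le\zeta$. This proves $v_k\le\max\{\zeta,\ell_k\}$ for all $k$, and so $\sum_kg_k\le1/2$.

If $\ell_k>v_k$ for some $k$, then $\sum_jh_j=1$, and some $h_j\ge1/m$. Raising $g_j$ by $1/2$ would gain at least $1/(4m)>\kappa W$, a contradiction. So $(x,v)$ is accurate.

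Second, player 2's optimality gives $p^\top(\Gamma(v)-x)=\|\Gamma(v)-x\|_\infty$. If $(\Gamma(v),g)\in K$, player 1's optimality makes this number nonpositive, so $x=\Gamma(v)$. By (5),
$$(\Gamma(v),g)\in K\ \Longrightarrow\ s<1/2.\tag{6}$$

Finally, let $s_t$ be the value of $s$ in round $t$. We prove by induction that $s_t<t-1/2$ for $t\le N$. By (5) and Lemma 6, the incumbent then has $x\in T(s_t)\subseteq Q\setminus P$, so the run continues.

For $t=1$, we have $(\Gamma(v),g)\in Q\times\Delta_m=K_1$, and (6) applies. For $t>1$, suppose $s_t\ge t-1/2$. Each earlier incumbent $(x',g')$ has $x'\in T(s')$ with $s'<t-3/2$. By Lemma 6, the midpoint of $(x',g')$ and $(\Gamma(v),g)$ lies in $P\times\Delta_m$. By Lemma 1, $(\Gamma(v),g)\in K_t$, which contradicts (6). ∎

**Remark 2.** Suppose we give the variables $g$, and the second term of player 1's payoff, to a third player. Every run of the resulting game is a run of the game above. Thus, with three players, the bound holds with player 1's feasible set equal to $X$.

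## 6 Applications

### 6.1 Factorially Many Rounds

Let $\mathcal G_d$ be the class of two-player binary games whose feasible sets are products of blocks, all perfectly formulated except for one block with $d$ variables.

**Corollary 1.** *For large $d$, every game in $\mathcal G_d$ has a run without branching with at most $d^d$ rounds. Some game in $\mathcal G_d$, of size $\operatorname{poly}(d)$ and with at most $2^d\operatorname{poly}(d)$ pure strategy profiles, requires $d^{(1-o(1))d}$ rounds in every run without branching.*

*Proof.* By [8], the hull of the imperfect block is described by at most $30(d-2)!+2d$ inequalities. Adding a violated one in each round gives the upper bound.

*The polytope.* Let $M=\lfloor d/\log_2d\rfloor$, $L=\lceil2\log_2d\rceil$, and $n=d-M-3L$. The binary variables are $x_1,\dots,x_n$, then $\beta_1,\dots,\beta_M$, and $b_j,b'_j,b''_j$ for $0\le j<L$. Write
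$$\beta_0=1-\sum_{l=1}^M\beta_l,\qquad|x|=\sum_ax_a,\qquad\omega=\sum_j2^j(b_j+b'_j-b''_j).$$
Let $Q\subseteq[0,1]^d$ be defined by $\beta_0\ge0$ and
$$\omega\ge l|x|-(Mn+1)(1-\beta_l)\qquad(l=0,\dots,M).\tag{7}$$
A binary point with $\beta_0\ge0$ has a unique *level* $l$ with $\beta_l=1$, and it is feasible exactly when $\omega\ge l|x|$.

For each $c\in\{0,\dots,M\}^n$, consider the inequality
$$\omega\ge\sum_ac_ax_a-\sum_{l=0}^M\beta_l\sum_a(c_a-l)^+.\tag{8}$$
At a feasible point of level $l$, its slack is
$$(\omega-l|x|)+\sum_a\big((c_a-l)^+-(c_a-l)x_a\big)\ge0.$$
The slack vanishes exactly when $\omega=l|x|$, $x_a=1$ for $c_a>l$, and $x_a=0$ for $c_a<l$.

*The facets.* We list $d$ tight points. In the first two groups, $b'=b''=0$ and $b$ is the binary expansion of $l|x|$.

- For each $l$, the point $p_l$ has level $l$, and $x_a=1$ exactly when $c_a>l$.
- For each $a$, the point $p^a$ arises from $p_{c_a}$ by setting $x_a=1$ and updating $b$.
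- The remaining $3L-1$ points have level $M$ and $x=0$. Their nonzero bits are $\{b_j,b''_j\}$, $\{b'_j,b''_j\}$, or $\{b_j,b'_j,b''_{j+1}\}$.

The differences $p_l-p_M$, for $l<M$, are independent in the $\beta$-coordinates. The differences $p^a-p_{c_a}$ vanish there and are independent in the $x$-coordinates. The last group differs from $p_M$ only in the bits, and its bit vectors are linearly independent. So the $d$ points are affinely independent.

The feasible point with level $M$, $x=0$, and only the bit $b_0$ nonzero is not tight. Hence, $P$ is full-dimensional and (8) defines a facet $F_c$. Distinct vectors $c$ give distinct facets.

*The path.* If $c_a\ge1$, all listed points except $p^a$ also lie on $F_{c-e_a}$, where $e_a$ is the $a$-th unit vector. Their average is thus in the relative interior of a ridge, and it lies on exactly these two facets.

This average is interior to $Q$. Indeed, among the averaged points every level occurs and every variable takes both values, and the $l$-th constraint in (7) is slack at any other level.

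Order the vectors $c$ by the reflected Gray code, in which consecutive vectors differ by one in a single coordinate. Use the above averages as $r_1,\dots,r_{N-1}$. For $r_0$ and $r_N$, average the full lists of the first and last facets. We obtain a facet path of length
$$N=(M+1)^n=d^{(1-o(1))d},$$
with $D=d(d-1)$ and with $r_j$ computable from $j$ in polynomial time. Theorem 2 applies. ∎

### 6.2 Inner and Outer Approximations

In its basic form, SGM adds a new pure strategy in every iteration but the last [3]. It is therefore fast on games with few strategies. The same is not true of CnP.

**Corollary 2.** *For $n\ge5$, there is a two-player binary game of size $\operatorname{poly}(n)$ with $\operatorname{poly}(n)$ pure strategies on which every run without branching has more than $2^{n-4}$ rounds. Basic SGM solves it in $\operatorname{poly}(n)$ iterations.*

*Proof.* Let $Q=\{(x,w)\in[0,1]^{n+1}:\sum_ax_a=1+(n-2)w\}$. Its integer points are $(e_a,0)$ and $(\mathbf1-e_a,1)$ for $a=1,\dots,n$. They form $n$ pairs that are symmetric about the center of the cube, and the vectors $e_a-\mathbf1/2$ are linearly independent. Thus, $P$ is an $n$-dimensional cross-polytope. A facet selects one point from each pair, and two facets share a ridge when they differ in one selection.

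Consider the $2^{n-4}$ facets containing $(\mathbf1-e_1,1)$, $(\mathbf1-e_2,1)$, $(e_3,0)$, and $(e_4,0)$, in Gray code order. Every variable takes both values on these four points. Hence, the barycenters of the end facets and of the intermediate ridges lie in the relative interior of $Q$. They form a facet path with a polynomial encoding, and Theorem 2 applies. ∎

### 6.3 Value Cuts

The upper bounds in Theorem 1 and Corollary 1 draw their cuts from a fixed finite list. The oracle of [2, Algorithm 2] does not. Given a player's current cost vector $c$, it first computes $\bar z=\min\{c^\top x:x\in P^i\}$, and it returns the *value cut* $c^\top x\ge\bar z$ whenever this cut is violated.

**Proposition 2.** *There is a two-player game with two binary variables per player on which CnP with this oracle, in exact arithmetic, never terminates. Each approximation has a unique equilibrium, and these equilibria converge to an infeasible point.*

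*Proof.* Each player chooses $(s,h)\in\{0,1\}^2$ with $h\le s$ and $h\le1-s$. She minimizes $(1/6+h')s-h$, where $h'$ is the opponent's second variable. Her hull is $[0,1]\times\{0\}$, and her best-response value over it is always 0.

Let $K(\alpha)=\{(s,h):0\le h\le\alpha s,\ h\le1-s\}$, so that the relaxation is $K(1)$. Suppose both players have the set $K(\alpha)$ with $1/2<\alpha\le1$. The coefficient $\theta=1/6+h'$ then satisfies
$$0<\theta\le\frac16+\frac\alpha{1+\alpha}<\alpha.$$
The vertices $(0,0)$, $(1,0)$, and $(1,\alpha)/(1+\alpha)$ have costs $0$, $\theta$, and $(\theta-\alpha)/(1+\alpha)<0$. So, in the unique equilibrium, both players choose the third vertex.

Both value cuts are violated. They replace $K(\alpha)$ by $K(\alpha')$, where
$$\alpha'=\frac16+\frac\alpha{1+\alpha}\in\Big(\frac12,\alpha\Big).$$
The process thus continues forever, and $\alpha$ decreases to the fixed point $1/2$. Each player's strategy converges to $(2/3,1/3)$, which is outside her hull. ∎

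A single cut, $h\le0$, describes each hull in this example. The finite-termination theorem of [2] therefore needs a condition on the cuts actually returned, for instance that they come from a fixed finite description of the hulls.

## 7 Concluding Remarks

On bounded monotone games, suitable choices always give CnP a short run. On general bounded games, the best possible run can be exponentially long, and without branching it can take more rounds than there are strategy profiles. A polynomial bound on the number of rounds must therefore come from operations outside Definition 1, such as unanchored cuts, general disjunctions, or extended formulations. Our bounds on runs do not cover these operations. It also remains open whether such bounds hold for the knapsack games tested in [2], where each player has one constraint and the interactions are diagonal.

## A Proof of Lemma 5

Absolute values, minima, and truncations each take a constant number of gates. For $e\in\{0,1\}$, let
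$$\lambda_e(s)=\big[\,3/2-2\operatorname{dist}(s,2\mathbb Z+e)\,\big].$$
The distance is computed by $O(\log N)$ nested absolute values, as for $\tau_k$ in Section 4. Let $j_e$ be a nearest integer to $s$ of parity $e$. Then $\rho(s)=\lambda_0r_{j_0}+\lambda_1r_{j_1}$, where a term with $\lambda_e=0$ is omitted. We compute each term separately.

If $\lambda_e>0$, then $j_e=2i+e\in\{0,\dots,N\}$, and $\xi=(s-e+1)/2$ lies in $[i+1/8,i+7/8]$. We extract the binary digits of $i$ starting from the most significant one. The digit of weight $2^k$ is $[8(\xi-2^k)]$, and we subtract its contribution from $\xi$ before continuing.

We then simulate the Boolean circuit on $j_e$, using $\min$ for conjunction and $1-(\cdot)$ for negation. Every output $b$ lies in $[0,1]$ for all $s$, and it is the correct digit when $\lambda_e>0$. Hence, $\min\{b,\lambda_e\}$ is $\lambda_e$ times the correct digit when $\lambda_e>0$, and it is zero otherwise. Summing these quantities with their signed place values and dividing by $D$ gives the required term. ∎
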